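# Counting the Visits Needed for Longitudinal Subgroup Discovery With and Without a Pretreatment Membership Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroups with distinct treatment-effect trajectories are usually learned from a few visits per patient. We determine how many visits this requires in the worst case. The setting is a mixture of Gaussian processes with rank-$K$ covariance functions, independent uniform visit times, and a multinomial-logit gate in continuous pretreatment covariates.

If at most $H$ subgroups share a gating slope and $L=\lfloor\log_2H\rfloor+1$, then $L+\min(K,L)$ visits are necessary and sufficient for identification. With distinct slopes, a joint analysis therefore needs two visits for any number $G$ of subgroups, whereas discovery that ignores the covariates can need $2\lfloor\log_2G\rfloor+2$. At the threshold, over compact classes of separated subgroups with Hölder smoothness $r$, the subgroup number can be selected consistently and the model estimated at rate $n^{-r/(2r+1)}$. With one visit fewer, the minimax risk need not tend to zero.

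We also show that the value of further visits saturates. For bounded parameters, with error variances and membership probabilities bounded below, $\lfloor 3.11\log_2(2G)\rfloor$ visits capture a constant fraction of the Hellinger distance provided by any fixed larger number. This requires no separation or rank condition, and the logarithmic order is necessary.

## 1 Introduction

Longitudinal trials can reveal that patients differ in the timing and persistence of treatment benefit. Zhang, Li and Jiang (2026) model this heterogeneity by a semiparametric mixture of experts. Each subgroup has its own trajectories and covariance function, and a gate links membership to pretreatment covariates. They state that the subgroup number is selected consistently and that, for fixed covariance rank, the functions are estimated at the univariate nonparametric rate. Their conditions make no explicit demand on the number of visits, and their comparison with a two-step procedure is by simulation.

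Two visits at random times suffice to estimate the mean and covariance functions of a homogeneous population (Yao et al., 2005). Latent subgroups raise a further difficulty. Each patient shows only a fragment of a trajectory, and fragments from different patients must be assembled into subgroups. If subgroups agree during parts of follow-up, as when an effect is delayed or transient, more than one assembly may fit the data.

Earlier identification results follow two strands. The first assumes that this difficulty is absent. Results for mixtures of Gaussian processes and nonparametric regressions require pointwise separation, such as transversal crossing of the curves (Huang et al., 2014; Wang et al., 2014). For latent class mixed models with a fixed basis, Letzelter et al. (2026) require one subject whose design separates all classes.

The second strand counts observations in other mixture models. Vandermeulen and Scott (2019) show that $2G-1$ conditionally independent and identically distributed observations are necessary and sufficient for $G$ unrestricted components. Belkin and Sinha (2010) reduce the learning of Gaussian mixtures to coordinate projections of dimension of order $G^2$. Closest to our question, Kahle (2010) proves that a nonzero signed contingency table with vanishing $m$-way margins has at least $2^m$ entries of each sign. These results do not determine the effect of covariance rank or of a gate. Nor do they say whether a design that identifies the subgroups estimates them as well as a richer design.

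We extend this literature in three respects. First, we find the exact visit threshold as a function of the covariance rank and of ties among gating slopes. This gives a precise sense in which joint analysis is stronger than two-step analysis. Second, we show that the univariate rate is attainable at the threshold for subgroups separated in $L^2$, even if their curves touch or coincide on intervals. Third, under boundedness conditions alone, we show that $O(\log G)$ visits distinguish any two $G$-subgroup models as well as any fixed larger number, up to a constant factor.

Several tools are borrowed. The parity construction and the halving of candidate sets are standard for discrete marginals (Kahle, 2010; Wigderson and Yehudayoff, 2016). The third result uses the shifted partial derivatives of Kayal (2012), in the trailing-monomial form of Forbes (2015). Related exponential bounds for limits of Gaussian sums occur in quantum optics (Wei et al., 2026). Doss et al. (2023) compare Hellinger distance with moments for location mixtures; we need such a comparison with unequal covariances.

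Section 2 defines the model, and Section 3 states the theorems. Section 4 constructs the lower-bound examples, and Section 5 evaluates the thresholds for trial designs. Section 6 discusses limitations. The remaining proofs are in the Appendix.

## 2 Model and identification

Consider $n$ independent subjects in one treatment arm. Subject $i$ has pretreatment covariates $Z_i\in\mathbb R^q$ and a latent label $G_i\in\{1,\dots,G\}$. The support of $Z_i$ is bounded and has nonempty interior. The visit times $T_i=(t_{i1},\dots,t_{im})$ are independent uniform variables on $[0,1]$, independent of the covariates, label and errors. Given $G_i=g$,

$$
Y_{ij}=\mu_g(t_{ij})+e_{ig}(t_{ij})+\epsilon_{igj},\qquad j=1,\dots,m.
$$

Here $e_{ig}$ is a centered Gaussian process with covariance $\Sigma_g(s,t)=\psi_g(s)^{\mathrm T}\psi_g(t)$ of rank $K\ge1$. The functions $\mu_g$ and $\psi_g:[0,1]\to\mathbb R^K$ are continuous. The measurement errors are independent $N(0,\sigma_g^2)$ variables with $\sigma_g^2>0$. Membership follows

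$$
\pi_g(z)=\frac{\omega_g\exp(\eta_g^{\mathrm T}z)}{\sum_l\omega_l\exp(\eta_l^{\mathrm T}z)},\qquad \omega_g>0,\quad\sum_g\omega_g=1,\quad\sum_g\eta_g=0 .
$$

This is one arm of the model of Zhang et al. (2026), with the intercept as the only longitudinal covariate. If the subgroups share a control-arm curve, subtracting it from the treated-arm $\mu_g$ gives the treatment-effect trajectories.

We call $\vartheta=(\mu,\Sigma,\sigma^2)$ a *profile* and require the profiles within a model to be distinct. Put $V(t)=\Sigma(t,t)+\sigma^2$. For a tuple $S$ of times, with repetitions allowed, write

$$
\vartheta[S]=\{\mu(S),\ \Sigma(S,S)+\sigma^2I\},
$$

and let $f_{\vartheta,S}$ be the Gaussian density with this mean and covariance. A model $\Theta$ has conditional density $p_{z,T}=\sum_g\pi_g(z)f_{\vartheta_g,T}$. The squared Hellinger distance with $m$ visits is

$$
h_m^2(\Theta,\Theta')=\mathbb E_{Z,T}\int\Big(\sqrt{p_{Z,T}}-\sqrt{p'_{Z,T}}\Big)^2dy .
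$$

We say that $m$ visits *identify* a feature on a class if any two members with $h_m=0$ share that feature up to relabeling.

To measure estimation error, set

$$
\rho(\vartheta,\vartheta')=\|\mu-\mu'\|_2+\|\Sigma-\Sigma'\|_2+\|V-V'\|_2 .
$$

This also controls $\sigma^2=\int V-\operatorname{tr}\Sigma$, because $\Sigma-\Sigma'$ has rank at most $2K$. For models with equally many subgroups, define

$$
d(\Theta,\Theta')=1\wedge\min_{\text{labelings}}\sum_g\big\{|\omega_g-\omega_g'|+\|\eta_g-\eta_g'\|+\rho(\vartheta_g,\vartheta_g')\big\}.
$$

Otherwise set $d(\Theta,\Theta')=1$.

## 3 Visit thresholds and asymptotic properties

Let $\mathcal M(H,K)$ contain all rank-$K$ models, with any finite number of subgroups, in which no slope is shared by more than $H$ subgroups. Thus $H=1$ means distinct slopes, while constant mixing proportions require $H\ge G$. Define

$$
L=\lfloor\log_2H\rfloor+1,\qquad m^*(H,K)=L+\min(K,L).
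$$

For estimation, fix $r,B,\delta>0$ and $G_{\max}\ge H$. Let $\mathcal C\subset\mathcal M(H,K)$ be the class defined by the following conditions.

- **(A1)** $G\le G_{\max}$, $\omega_g\ge\delta$, $\|\eta_g\|\le B$ and $\delta\le\sigma_g^2\le B$.
- **(A2)** Each $\mu_g$ and each coordinate of $\psi_g$ has order-$r$ Hölder norm at most $B$. The $K$th eigenvalue of $\Sigma_g$ is at least $\delta$.
- **(A3)** $\rho(\vartheta_g,\vartheta_l)\ge\delta$ for $g\ne l$.
- **(A4)** Among any $H+1$ subgroups, two have slopes at least $\delta$ apart.

Conditions (A1) and (A2) provide compactness. Condition (A3) requires separation only on average over follow-up. Condition (A4) quantifies the restriction on ties and is vacuous when $H=G_{\max}$.

**Theorem 1.**

(a) *On $\mathcal M(H,K)$, $m$ visits identify the whole model if and only if $m\ge m^*(H,K)$.*

(b) *On the subclass with pairwise distinct trajectories $\mu_g$, $m$ visits identify the subgroup number, trajectories and gate together if and only if $m\ge L$.*

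(c) *Among models in $\mathcal M(1,K)$ with at most $G_{\max}$ subgroups, the law of $(T,Y)$ alone identifies the set of profiles if and only if $m\ge m^*(G_{\max},K)$.*

**Theorem 2.** *If $m\ge m^*(H,K)$, there is a constant $C$ such that $d\le Ch_m$ on $\mathcal C\times\mathcal C$. Moreover, some estimator satisfies*

$$
\sup_{\Theta\in\mathcal C}\mathbb E\,d^2(\widehat\Theta_n,\Theta)=O\big(n^{-2r/(2r+1)}\big),
$$

*so that $\mathbb P(\widehat G=G)\to1$ uniformly on $\mathcal C$. If $m<m^*(H,K)$, $B$ is sufficiently large and $\delta$ is sufficiently small, the minimax risk is bounded away from zero uniformly in $n$.*

**Theorem 3.** *Consider two models with at most $G$ subgroups each, satisfying $|\mu_g|\le B$, $V_g\le B$, $\sigma_g^2\ge\delta$ and $\pi_g(Z)\ge\delta$. The covariance ranks and the form of the gates are unrestricted. If*

$$
m\ge\lfloor\log_{5/4}(2G)\rfloor ,
$$

*then, for every $M\ge m$,*

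$$
h_m\le h_M\le C(G,M,B,\delta)\,h_m. \tag{1}
$$

*If all subgroups of both models have the same error variance and rank at most $K$, then (1) also holds whenever $2^m>G\binom{m+1+K}{K}$.*

Parts (a) and (c) of Theorem 1 compare joint and two-step analyses on the same models. Since $m^*(1,K)=2$, the joint law identifies them with two visits. A discovery stage that ignores $Z$ needs up to $2\lfloor\log_2G_{\max}\rfloor+2$.

The proof also covers competitors with unrestricted ties. A model in $\mathcal M(H,K)$ is distinguished from every other rank-$K$ model by $m^*(2H,K)$ visits. For distinct slopes, this is at most four.

Testing between two nearby laws requires a sample size of order $h^{-2}$. By Theorem 3, further visits can therefore improve this sample size by at most a constant depending on $(G,M,B,\delta)$, however close the subgroups are. The theorem asks for at most $3.11\log_2(2G)$ visits, and Section 4.1 shows that $2\lfloor\log_2G\rfloor+2$ are necessary. For fixed rank and a common known error variance, the upper and lower bounds are both $\{1+o(1)\}\log_2G$.

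## 4 Lower-bound examples

### 4.1 Indistinguishable subgroup structures

Let $a_1,\dots,a_K,b_1,\dots,b_L$ be nonnegative smooth functions with maximum one and disjoint supports. Fix $0\le k\le\min(K,L)$. For $\varepsilon\in\{-1,1\}^L$, define a profile with $\sigma^2=1$ and

$$
\mu_\varepsilon=1-\sum_{j=k+1}^L(1-\varepsilon_j)b_j,\qquad
\psi_{\varepsilon j}=\begin{cases}a_j+\varepsilon_jb_j,&j\le k,\\ a_j,&k<j\le K.\end{cases}
$$

These $2^L$ profiles are distinct and have rank $K$. Let $\Theta_+$ and $\Theta_-$ give equal weights and zero slopes to the profiles with $\prod_j\varepsilon_j=1$ and $\prod_j\varepsilon_j=-1$, respectively. Each model has $2^{L-1}\le H$ subgroups, and the two have no profile in common.

Suppose $m<L+k$. Every visit tuple then misses the support of one of $b_1,\dots,b_L,a_1,\dots,a_k$.

- If it misses $b_j$, the density does not involve $\varepsilon_j$.
- If it misses $a_j$, changing $\varepsilon_j$ only changes the sign of the $j$th loading vector, which leaves the covariance matrix unchanged.

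In either case, flipping $\varepsilon_j$ is a density-preserving bijection between the subgroups of the two models. Hence $h_m(\Theta_+,\Theta_-)=0$. The same argument applies to a control arm with zero means, so adding that arm does not help.

Taking $k=\min(K,L)$ proves necessity in Theorem 1(a). Both models lie in $\mathcal C$ for large $B$ and small $\delta$, and any estimator has expected error at least $d(\Theta_+,\Theta_-)/2$ under one of them. This proves the lower bound in Theorem 2. Since $h_{m^*}>0$ by Theorem 1(a), the pair also violates (1). Choosing $H=G$ gives the lower bounds quoted after Theorem 3.

Taking $k=0$ proves necessity in Theorem 1(b). In that case $\Theta_+$ contains a subgroup with effect $+1$ throughout follow-up, whereas every subgroup of $\Theta_-$ has effect $-1$ at some time. No number of patients can then establish whether sustained responders exist.

If $H$ is not a power of two, the subgroup number itself is unidentified. Mixing each model in equal parts with one fixed profile of $\Theta_+$ gives indistinguishable models with $2^{L-1}$ and $2^{L-1}+1\le H$ subgroups.

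### 4.2 Comparison with two-step discovery

Use the construction with $H=G_{\max}$ and $k=\min(K,L)$. Give the $G=2^{L-1}$ subgroups of each model arbitrary distinct slopes. The function

$$
x\longmapsto\mathbb E\log\sum_g\exp(x_g+\eta_g^{\mathrm T}Z)
$$

is coercive on $\{\sum_gx_g=0\}$. At its minimizer, the weights $\omega_g\propto e^{x_g}$ satisfy $\mathbb E\pi_g(Z)=1/G$. The resulting models lie in $\mathcal M(1,K)$, but their laws of $(T,Y)$ are those of $\Theta_+$ and $\Theta_-$. This proves necessity in Theorem 1(c).

### 4.3 Identification without saturation

Theorem 3 does not follow from identification. By Lemma 3 below, two visits distinguish a homogeneous population from every other finite mixture of the same rank. A third visit can nevertheless change the order of the required sample size.

Take three disjointly supported functions $b_1,b_2,b_3$ as above, put $\Sigma_0=\sum_jb_j\otimes b_j$, and let $\sigma^2=1$. For small $\xi>0$, compare the following models:

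- one subgroup with mean zero and covariance $\Sigma_0+\xi^2b_3\otimes b_3$;
- two equally weighted subgroups with means $\pm\xi b_3$ and covariances $\Sigma_0\pm\xi^2(b_1\otimes b_2+b_2\otimes b_1)$.

Put $x_j=\sum_lb_j(t_l)s_l$. Apart from a common Gaussian factor, the moment generating functions at $s$ differ by

$$
\cosh(\xi x_3+\xi^2x_1x_2)-\exp(\xi^2x_3^2/2)=\xi^3x_1x_2x_3+O(\xi^4).
$$

With two visits, one $x_j$ vanishes, and (8) below gives $h_2=O(\xi^4)$. With three visits, the mixed third moment and (9) give $h_3\ge c\xi^3$.

## 5 Implications for clinical trial designs

Table 1 lists the thresholds. For a discovery stage that ignores covariates, $H$ is the upper bound on the subgroup number.

**Table 1.** Visits necessary and sufficient for identification.

| $H$ | Trajectories and gate, if trajectories are distinct | Whole model, $K=1$ | Whole model, $K=2$ | Whole model, $K\ge4$ |
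|---|---|---|---|---|
| 1 | 1 | 2 | 2 | 2 |
| 2–3 | 2 | 3 | 4 | 4 |
| 4–7 | 3 | 4 | 5 | 6 |
| 8–15 | 4 | 5 | 6 | 8 |

The simulations of Zhang et al. (2026) use $K=2$, $G_{\max}\le10$ and at least eight visits, which exceeds the threshold of six. Their SANAD analysis uses $K=1$ and $G_{\max}=5$, with about 3.2 visits per patient. The corresponding thresholds are four without covariates and two with distinct slopes. These comparisons are only indicative, because those analyses include further covariates and actual trial schedules are not uniform.

## 6 Discussion

In the model studied here, the worst-case number of visits is governed by the covariance rank and by the number of subgroups that the gate cannot tell apart. Under (A1)–(A4), the univariate rate is available as soon as this threshold is reached.

The results have several limitations. The thresholds are worst-case statements, and particular populations can need fewer visits. The estimator in Theorem 2 is not computationally practical, and we make no claim about the output of an EM algorithm. For unrestricted covariances, we leave the best constant in Theorem 3 between $2$ and $3.11$.

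The benefit of gating also relies on the multinomial-logit form. If all $2^L$ profiles of Section 4.1 are present and $m<L+k$, adding a small multiple of $\prod_j\varepsilon_j$ to their membership probabilities leaves the observed law unchanged. An unrestricted gate is then unidentified.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line.

### A.1 Sums of Gaussian densities

Fix a direction $v$ and polynomials $Q,Q_1,\dots,Q_N$ of degree at most two. Let $A_j=\partial_v-(\partial_vQ_j)$. For a polynomial $P$,

$$
A_j(Pe^Q)=\{\partial_vP+P\,\partial_v(Q-Q_j)\}e^Q .
$$

Thus $A_j$ raises the degree of $P$ by at most one, and lowers it if $Q=Q_j$. If $\partial_v(Q-Q_j)\not\equiv0$, comparing degrees shows that $A_j$ is injective on functions $Pe^Q$. The operator

$$
\mathcal D=A_N^{2^{N-1}}\cdots A_2^2A_1 \tag{2}
$$

annihilates every $e^{Q_j}$, because the factors applied before $A_j$ produce a polynomial of degree less than $2^{j-1}$.

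**Lemma 1.** *Let $\phi_\theta$ be the Gaussian density with mean and covariance $\theta$, where $\theta$ ranges over a compact set of nondegenerate parameters in a fixed dimension. Fix $N$.*

(a) *Distinct Gaussian densities are linearly independent over polynomials.*

(b) *For each $\tau>0$ there is $c>0$ such that, for all real $c_j$,*

$$
\Big\|\phi_\theta-\phi_{\theta'}+\sum_{j\le N}c_j\phi_{\theta_j}\Big\|_1\ge c\|\theta-\theta'\|
$$

*whenever $\|\theta-\theta'\|\le c$ and $\min_j\|\theta_j-\theta\|\ge\tau$.*

(c) *For $F=\sum_{j\le N}c_j\phi_{\theta_j}$, put $\Phi(s)=\int e^{s^{\mathrm T}y}F(y)\,dy$ and $R(F)=\max_{|\alpha|<2^N}|\int y^\alpha F|$. For complex $s$ and real $y$,*

$$
|\Phi(s)|\le CR(F)e^{C\|s\|^2},\qquad |F(y)|\le CR(F)e^{C\|y\|}\max_j\phi_{\theta_j}(y),
$$

*where $C$ does not depend on the $c_j$ or $\theta_j$.*

*Proof.* (a) Let $Q_j=\log\phi_{\theta_j}$. The differences $Q_i-Q_j$ are nonconstant, so some $v$ makes all $\partial_v(Q_i-Q_j)$, $i\ne j$, nonzero. Suitable powers of the $A_j$, $j\ne i$, remove every term of $\sum_jP_je^{Q_j}$ except the $i$th, on which they act injectively.

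(b) Otherwise there are sequences with $\theta,\theta'\to\theta^0$ and $\theta_j\to\theta_j^0\ne\theta^0$ along which the norm is $o(\|\theta-\theta'\|)$. Along a subsequence, $(\phi_\theta-\phi_{\theta'})/\|\theta-\theta'\|$ converges in $L^1$ to $P\phi_{\theta^0}$, where $P$ is a nonzero score polynomial. Hence $P\phi_{\theta^0}$ is an $L^1$ limit of combinations of the $\phi_{\theta_j}$.

Choose $v$ with $\partial_v\log(\phi_{\theta^0}/\phi_{\theta_j^0})\not\equiv0$ for all $j$. The operators (2) annihilate those combinations, and their coefficients converge. The limiting operator therefore annihilates $P\phi_{\theta^0}$ in the sense of distributions. This contradicts injectivity.

(c) First let $u(x)=\sum_jc_je^{Q_j(x)}$ be a function of one real variable. Suppose the $Q_j$ have bounded complex coefficients and $\operatorname{Re}Q_j''\le-a$ for a real number $a$. Applying the $2^N-1$ factors of (2) successively gives

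$$
u_0=u,\qquad u_l'=Q_{j(l)}'u_l+u_{l+1},\qquad u_{2^N-1}=0 .
$$

For $x\ge0$, the vector $w=(u_l)$ satisfies $\tfrac12(\|w\|^2)'\le(C-ax)\|w\|^2$. Gronwall's inequality yields

$$
|u(x)|\le Ce^{Cx-ax^2/2}\max_{l<2^N}|u^{(l)}(0)|. \tag{3}
$$

The derivatives of $\Phi$ at zero are the moments of $F$, so applying (3) along complex rays gives the first bound. Along imaginary rays, $a$ is bounded below by a positive constant. Thus $|\Phi(i\xi)|\le CR(F)e^{-c\|\xi\|^2}$ for real $\xi$.

By Fourier inversion, the derivatives of $F$ at zero of order less than $2^N$ are at most $CR(F)$. Now apply (3) to $F(xv)$ for a real unit vector $v$, with $a=\min_jv^{\mathrm T}\Gamma_j^{-1}v$, where $\Gamma_j$ is the $j$th covariance matrix. Since $e^{-ax^2/2}\le Ce^{Cx}\max_j\phi_{\theta_j}(xv)$, the second bound follows. ∎

### A.2 Separating profiles

Given a finite set of profiles, a *cell* of a tuple $S$ is an equivalence class under the relation $\vartheta[S]=\vartheta'[S]$. The empty tuple has a single cell.

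**Lemma 2.** *A cell with at least two members can be split into smaller cells in one of two ways: by appending one time to $S$, or by appending two times so that the rank of $\Sigma(S,S)$ increases for every member.*

*Proof.* Suppose no single time splits the cell. Then its members share $\mu$, $V$ and $\Sigma(s_j,\cdot)$ for every $s_j\in S$.

If their error variances differ, $S$ must be empty, since $\sigma^2=V(s_j)-\Sigma(s_j,s_j)$. Choose $s$ maximizing $V$. For every member, $s$ also maximizes $\Sigma(t,t)$, so $\Sigma(s,s)>0$. Appending $(s,s)$ increases the rank. It also splits the cell through the off-diagonal entry $V(s)-\sigma^2$.

If the error variances agree, some value $\Sigma(s,t)$ is not common to the cell, and we append $(s,t)$. The Gram matrix of the vectors $\psi(s_j)$ and $\psi(s)$ is common to all members. Hence a relation $\psi(s)=\sum_jc_j\psi(s_j)$ for one member would hold for all of them. That would make $\Sigma(s,t)=\sum_jc_j\Sigma(s_j,t)$ common, a contradiction. So the rank increases for every member. ∎

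Along nested cells, at most $K$ splits can use two times. Therefore $l$ successive splits use at most $l+\min(K,l)$ times.

**Lemma 3.** *Let $m\ge m^*(H,K)$. Suppose a finite combination of distinct rank-$K$ profiles satisfies $\sum_\vartheta c_\vartheta f_{\vartheta,T}=0$ for every $T\in[0,1]^m$. If at most $H$ coefficients are positive, or at most $H$ are negative, then all vanish.*

*Proof.* Discard the zero coefficients and suppose some remain. By symmetry, assume that at most $H$ are positive. Marginalization and Lemma 1(a) show that the coefficients sum to zero on every cell of every tuple of length at most $m$. Each such cell therefore contains both signs.

Start from the empty tuple and apply Lemma 2 a total of $L$ times, always retaining a subcell with the fewest positive members. This uses at most $m^*$ times. The final cell has at most $H/2^L<1$ positive members, a contradiction. ∎

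### A.3 Proof of Theorem 1

Necessity was proved in Section 4.

(a) Suppose $h_m(\Theta,\Theta')=0$. By continuity, and by analyticity in $z$, we have $p_{z,T}=p'_{z,T}$ for all $T$ and all $z\in\mathbb R^q$.

Choose $v$ so that $\eta\mapsto v^{\mathrm T}\eta$ is injective on the set of all slope differences within either model. Translate the slopes of each model so that $v^{\mathrm T}\eta$ is minimized at $\eta=0$. Define

$$
\Pi_\eta=\sum_{g:\eta_g=\eta}\omega_g\delta_{\vartheta_g},
$$

let $w_\eta$ be its mass, and rescale the weights so that $w_0=1$. Do the same for $\Theta'$. Write $F_T(\Pi)=\int f_{\vartheta,T}\,d\Pi(\vartheta)$.

Put $z=-xv$ and let $x\to\infty$. Then $p_{z,T}\to F_T(\Pi_0)=F_T(\Pi_0')$, so $\Pi_0=\Pi_0'$ by Lemma 3. Both models satisfy

$$
\sum_\eta e^{\eta^{\mathrm T}z}\{F_T(\Pi_\eta)-w_\eta p_{z,T}\}=0 \tag{4}
$$

with the same function $p_{z,T}$.

If the models differ, take the slope $\eta\ne0$ with $\Pi_\eta\ne\Pi'_\eta$ that minimizes $v^{\mathrm T}\eta$. Subtract the two versions of (4), divide by $e^{\eta^{\mathrm T}z}$, and let $x\to\infty$. This gives

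$$
F_T(\Pi_\eta-\Pi'_\eta-w\Pi_0)=0\quad\text{for all }T,\qquad w=w_\eta-w'_\eta. \tag{5}
$$

Exchanging the models if necessary, assume $w\ge0$. The signed measure in (5) then has at most $H$ positive atoms, so it is zero by Lemma 3. Profiles within a model are distinct, so neither $\Pi_\eta$ nor $\Pi_\eta'$ charges an atom of $\Pi_0$. Hence $w=0$ and $\Pi_\eta=\Pi_\eta'$, a contradiction.

If only $\Theta$ is assumed to lie in $\mathcal M(H,K)$, then $\Pi_0-\Pi_0'$ and the measure in (5) have at most $2H$ positive atoms, whatever the sign of $w$. The same proof therefore works with $m^*(2H,K)$ visits.

(b) By Lemma 1(a), equal laws give equal mixing distributions of $\vartheta[T]$, and hence of $\mu(T)$, for every $(z,T)$. The laws therefore stay equal if every $(\Sigma_g,\sigma_g^2)$ is replaced by one fixed pair. The profiles remain distinct, and every split now uses a single time. Thus Lemma 3 and the proof of (a) apply with $L$ visits.

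(c) The law of $(T,Y)$ is a mixture with constant weights $\mathbb E\pi_g(Z)>0$. Apply (a) with $H=G_{\max}$. ∎

### A.4 Proof of Theorem 2

We first prove an infinitesimal version of the gating argument.

**Lemma 4.** *Let $\Theta\in\mathcal M(H,K)$ and $m\ge m^*(H,K)$. If affine functions $u_g$ satisfy*

$$
\sum_g\omega_ge^{\eta_g^{\mathrm T}z}u_g(z)\,(f_{\vartheta_g,T}-p_{z,T})=0\quad\text{for all }z,T, \tag{6}
$$

*then they are all equal.*

*Proof.* Choose $v$ and normalize as in Section A.3. Require also that no nonzero difference $u_g-u_l$ vanishes identically on the line $\mathbb Rv$. Subtracting a common affine function from all $u_g$ preserves (6), so we may assume $\sum_{g:\eta_g=0}\omega_gu_g\equiv0$. It suffices to show that every $u_g$ vanishes on the line.

Otherwise, take the slope $\eta$ minimizing $v^{\mathrm T}\eta$ for which some $u_g(-xv)$ is a nonzero polynomial. Let $e\in\{0,1\}$ be the largest degree of these polynomials at that slope. Let $b_g$ be their coefficients of $x^e$, and put

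$$
\Lambda=\sum_{g:\eta_g=\eta}\omega_gb_g\delta_{\vartheta_g}\ne0 .
$$

Let $w$ be the total signed mass of $\Lambda$. Divide (6) at $z=-xv$ by $x^ee^{\eta^{\mathrm T}z}$ and let $x\to\infty$. We obtain $F_T(\Lambda-w\Pi_0)=0$ for all $T$.

One of the two signs occurs at most $H$ times in this measure, so $\Lambda=w\Pi_0$ by Lemma 3. If $\eta=0$, our normalization gives $w=0$. If $\eta\ne0$, the two sides have disjoint supports. In both cases $\Lambda=0$, a contradiction. ∎

Now suppose that $d\le Ch_m$ fails for every $C$. Then there are sequences $\Theta,\Theta'\in\mathcal C$ with $h_m/d\to0$; we suppress the sequence index. By the Arzelà–Ascoli theorem, subsequences converge uniformly to members of $\mathcal C$ with the same law. By Theorem 1, both limits equal one model $\Theta^0$. Align the labels with $\Theta^0$ and put

$$
\Delta=\sum_g\big(|\omega_g-\omega_g'|+\|\eta_g-\eta_g'\|\big),\qquad \rho_g=\rho(\vartheta_g,\vartheta_g'),\qquad D=\Delta+\sum_g\rho_g .
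$$

Then $h_m=o(D)$.

**Step 1: separating the slope classes.** Write $f_g=f_{\vartheta_g,T}$ and $\|F\|_*^2=\mathbb E_{Z,T}\|F\|_1^2$. We have $\|p-p'\|_*\le2h_m$ and $\|f_g-f_g'\|_*\le C\rho_g$. Since the gates converge uniformly on the support of $Z$,

$$
\Big\|\sum_g\pi_g^0(Z)(f_g-f_g')\Big\|_*\le C\kappa,\qquad\text{where }\kappa=\Delta+o(D).
$$

Exponentials with distinct slopes are linearly independent on the support of $Z$. This remains true after division by the common gating denominator. Integrating against a dual basis in $L^2(P_Z)$ gives

$$
\Big\|\sum_{g\in A}\omega_g^0(f_g-f_g')\Big\|_*\le C\kappa \tag{7}
$$

for each maximal set $A$ of subgroups sharing a slope in $\Theta^0$.

**Step 2: bounding the profiles.** We show that any nonempty set $A$ with $|A|\le H$ that satisfies (7) contains a $g$ with $\rho_g\le C\kappa$. Removing that $g$ preserves (7) with a larger constant, so induction then bounds every $\rho_g$.

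Apply Lemma 2 to $\{\vartheta_g^0:g\in A\}$, always retaining a smallest subcell. After at most $L-1$ splits, we reach a singleton cell $\{\vartheta_g^0\}$ of a tuple $S$. There are two cases.

1. Fewer than $K$ splits used two times. Then $|S|\le L-1+\min(K-1,L-1)\le m-2$.
2. Exactly $K$ splits used two times. Then $|S|\le m-1$, and $\Sigma_g^0(S,S)$ has rank $K$.

Choose small intervals $U_j$ around the entries of $S$. For $T\in\prod_jU_j\times[0,1]^{m-|S|}$, the parameter $\vartheta_g^0[T]$ is uniformly separated from the other $\vartheta_l^0[T]$, $l\in A$. Far enough along the sequence, Lemma 1(b) therefore gives

$$
\|\vartheta_g[T]-\vartheta_g'[T]\|\le C\Big\|\sum_{l\in A}\omega_l^0(f_l-f_l')\Big\|_1
$$

on this set. Square and integrate. In case 1, two coordinates of $T$ range freely, and $\rho_g\le C\kappa$ follows.

In case 2, one free coordinate gives the required $L^2$ bounds for $\mu_g$ and $V_g$. It also gives them for $\Sigma_g$ on the strips $U_j\times[0,1]$. Select $K$ entries of $S$ at which the vectors $\psi_g^0$ are independent. For these entries, define

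$$
\zeta_j(t)=|U_j|^{-1}\int_{U_j}\Sigma_g(s,t)\,ds,\qquad W_{jl}=|U_l|^{-1}\int_{U_l}\zeta_j(t)\,dt .
$$

Let $\Psi$ have the averages of $\psi_g^{\mathrm T}$ over these intervals as its rows. Then $\zeta=\Psi\psi_g$ and $W=\Psi\Psi^{\mathrm T}$. For small intervals, $\Psi$ is uniformly invertible far enough along the sequence, and

$$
\Sigma_g(s,t)=\zeta(s)^{\mathrm T}W^{-1}\zeta(t).
$$

The same identity holds for $\Sigma_g'$. Hence $\|\Sigma_g-\Sigma_g'\|_2\le C\|\zeta-\zeta'\|_2\le C\kappa$.

We conclude that $\sum_g\rho_g\le C\Delta+o(D)$, and so $D\le C\Delta$.

**Step 3: bounding the gate.** Along a subsequence, $(\omega-\omega',\eta-\eta')/\Delta$ converges to a nonzero limit $(\dot\omega,\dot\eta)$ with $\sum_g\dot\omega_g=0$ and $\sum_g\dot\eta_g=0$. Put $u_g(z)=\dot\omega_g/\omega_g^0+\dot\eta_g^{\mathrm T}z$. Then

$$
(\pi_g-\pi_g')/\Delta\to\dot\pi_g=\pi_g^0\Big(u_g-\sum_l\pi_l^0u_l\Big).
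$$

Since $h_m=o(\Delta)$, we may also assume that $\|p_{z,T}-p'_{z,T}\|_1/\Delta\to0$ for almost every $(z,T)$. Since $\rho_g=O(\Delta)$, Fatou's lemma gives

$$
\liminf\sum_g\|\vartheta_g[T]-\vartheta_g'[T]\|^2/\Delta^2<\infty\quad\text{for almost every }T.
$$

Fix such a pair $(z,T)$, and take a further subsequence along which these parameter quotients converge. The limit of $(p-p')/\Delta$ is

$$
\sum_g\{\dot\pi_g(z)+P_g\}f_g^0=0,
$$

where each $P_g$ is a polynomial in $y$ with $\int P_gf_g^0=0$.

By Lemma 1(a), this sum vanishes separately on each cell of $T$. Integrating in $y$ shows that the $\dot\pi_g(z)$ sum to zero on each cell. Hence $\sum_g\dot\pi_g(z)f_g^0=0$. Continuity and analyticity extend this identity to all $(z,T)$, and it is equivalent to (6) for $\Theta^0$.

By Lemma 4, all $u_g$ are equal. The two sum constraints then force $(\dot\omega,\dot\eta)=0$, a contradiction. Thus $d\le Ch_m$.

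**Step 4: the estimator.** On $\mathcal C$, $h_m$ is bounded by a constant times the uniform distance between parameters. Hölder balls have uniform metric entropy $O(\epsilon^{-1/r})$ (Kolmogorov and Tikhomirov, 1959). The Hellinger entropy of $\mathcal C$ is therefore $O(\epsilon^{-1/r})$.

For any family with this entropy bound, some estimator taking values in the family has expected squared Hellinger error $O(n^{-2r/(2r+1)})$ uniformly (Birgé, 1983). Combining this with $d\le Ch_m$ proves the upper bound. The lower bound was proved in Section 4.1. ∎

### A.5 Proof of Theorem 3

The first inequality in (1) follows by marginalization. For the second, fix $z$ and $M$ visit times, and let $p,p'$ be the two conditional densities. Then $F=p-p'$ is a combination of at most $N=2G$ Gaussian densities with parameters in a fixed compact set. Because $p+p'\ge\delta\max_j\phi_{\theta_j}$, Lemma 1(c) gives

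$$
h^2(p,p')\le\int\frac{F^2}{p+p'}\le CR(F)^2. \tag{8}
$$

Let $R_m(F)$ be the maximum defining $R(F)$, restricted to monomials in at most $m$ variables. By the Cauchy–Schwarz inequality,

$$
R_m(F)^2\le C\sum_{|J|=m}h^2(p_J,p'_J), \tag{9}
$$

where $p_J$ is the marginal on the coordinates $J$. It suffices to prove $R(F)\le CR_m(F)$. Averaging (8) and (9) over $Z$ and the visit times then gives (1).

Suppose this bound fails. After rescaling, there are combinations $F_\nu$ with $R(F_\nu)=1$ and $R_m(F_\nu)\to0$. By Lemma 1(c) and Montel's theorem, a subsequence of their transforms $\Phi_\nu$ converges locally uniformly to an entire function $\Phi$.

This limit has a nonzero Taylor coefficient of degree less than $2^N$. Within that range of degrees, every monomial in at most $m$ variables has coefficient zero. Let $s^\gamma$ be the least monomial of $\Phi$ in graded lexicographic order. Then $\gamma$ has at least $m+1$ nonzero entries.

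For an integer $e\ge0$, consider the space

$$
\mathcal W_e(\Phi)=\operatorname{span}\{s^\alpha\partial^\beta\Phi:\ |\alpha|+|\beta|\le e\}.
$$

Each of these operators multiplies the exponential of a quadratic by a polynomial of degree at most $e$. Hence $\dim\mathcal W_e(\Phi_\nu)\le N\binom{M+e}{M}$. The bound passes to $\Phi$, because linear independence is witnessed by a nonzero minor of Taylor coefficients.

Conversely, let $\gamma'$ be a vector of nonnegative integers with $\|\gamma'-\gamma\|_1\le e$. Take $\alpha=(\gamma'-\gamma)_+$ and $\beta=(\gamma-\gamma')_+$. Since $\beta\le\gamma$ coordinatewise, the least monomial of $s^\alpha\partial^\beta\Phi$ is $s^{\gamma'}$. Functions with distinct least monomials are linearly independent. Therefore

$$
\#\{\gamma':\|\gamma'-\gamma\|_1\le e\}\le N\binom{M+e}{M}.
$$

Multiply by $2^{-e}$ and sum over $e\ge0$. Since $\sum_{a\ge0}2^{-|a-\gamma_j|}=3-2^{-\gamma_j}$, we obtain

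$$
\prod_{j=1}^M\frac{3-2^{-\gamma_j}}2\le N .
$$

Each factor equals one if $\gamma_j=0$ and is at least $5/4$ otherwise. Thus $(5/4)^{m+1}\le2G$, contrary to the assumption on $m$.

For the last assertion, let $\sigma_\nu^2$ be the common error variance in $F_\nu$, and pass to a subsequence with $\sigma_\nu^2\to\sigma^2$. The function $\widetilde\Phi=e^{-\sigma^2s^{\mathrm T}s/2}\Phi$ also has least monomial $s^\gamma$. It is a limit of combinations of $N$ functions of the form

$$
\exp\Big\{\mu^{\mathrm T}s+\tfrac12\sum_{k\le K}\ell_k(s)^2\Big\},
$$

where the $\ell_k$ are linear. The derivatives of order at most $m+1$ of one such function span a space of dimension at most $\binom{m+1+K}{K}$.

Fix $m+1$ variables that occur in $s^\gamma$. Differentiating $\widetilde\Phi$ with respect to each subset of them gives $2^{m+1}$ functions with distinct least monomials. Hence $2^{m+1}\le2G\binom{m+1+K}{K}$, again a contradiction. ∎
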